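# An averaged Hilbert metric and a short proof of exponential convergence of Sinkhorn's algorithm for unbounded costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein proved that Sinkhorn's algorithm converges exponentially, in total variation and in a version of Hilbert's metric, when the marginals have light tails relative to the growth of the cost. We give a short proof based on the Jensen and Cauchy–Schwarz inequalities. It replaces the supremum in Hilbert's metric by the $L^2$ norm of a function which vanishes on half of its domain. For total variation, the argument needs only integrability of $e^{2c/\varepsilon}$, and the factor $2$ cannot be lowered. We also give a short proof of Eckstein's contraction theorem for kernel integral operators.

## 1 Introduction

For bounded costs, Sinkhorn's algorithm converges exponentially because each step contracts Hilbert's projective metric [2, 4, 9]. This metric is defined by a supremum of ratios, so for unbounded costs it is typically infinite. Eckstein [8] overcame this by constructing larger cones of functions and developing a contraction theory for their Hilbert metrics. This note reaches his convergence theorem by a shorter route. We average the ratios instead of maximizing them, and we compare each iterate directly with the optimizer. The only a priori estimate then concerns the optimal potentials. Convergence in Eckstein's metric is read off from a pointwise bound at the end.

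### 1.1 Setting and main results

Let $\mu,\nu$ be Borel probability measures on a Polish space $(\mathcal X,d_{\mathcal X})$. Fix $x_0\in\mathcal X$, and write $|x|=d_{\mathcal X}(x_0,x)$ and $B_r=\{x:|x|\le r\}$. Let $c:\mathcal X^2\to[0,\infty)$ be measurable and $\mu\otimes\nu$-integrable, let $\varepsilon>0$, and put $K=e^{-c/\varepsilon}\in(0,1]$.

Entropic optimal transport minimizes $\int c\,d\pi+\varepsilon H(\pi,\mu\otimes\nu)$ over couplings $\pi$ of $\mu$ and $\nu$, where $H$ is the relative entropy. There is a unique minimizer $\pi^*$, and it is the only coupling with a density of the form
$$
k(x,y):=\frac{d\pi^*}{d\mu\otimes\nu}(x,y)=K(x,y)\,g_1^*(x)\,g_2^*(y) \tag{1}
$$
with measurable $g_1^*,g_2^*:\mathcal X\to(0,\infty)$; see [13, Theorems 2.1 and 4.2]. This fact is needed to state the theorem, and it is the only result we import.

Define
$$
L_\nu g(x)=\int K(x,y)g(y)\,\nu(dy),\qquad L_\mu g(y)=\int K(x,y)g(x)\,\mu(dx).
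$$
The marginal constraints on $\pi^*$ read $g_1^*=1/L_\nu g_2^*$ and $g_2^*=1/L_\mu g_1^*$. Sinkhorn's algorithm starts from $g_1^{(0)}=g_2^{(0)}=1$ and is given by
$$
g_1^{(n+1)}=\frac1{L_\nu g_2^{(n)}},\qquad g_2^{(n+1)}=\frac1{L_\mu g_1^{(n+1)}},\qquad \frac{d\pi^{(n)}}{d\mu\otimes\nu}(x,y)=K(x,y)\,g_1^{(n)}(x)\,g_2^{(n)}(y).
$$

The cones $\mathcal G^\mu,\mathcal G^\nu$ below are those of [8]. They depend on a radius $m$ and a tail function $\alpha$, and are recalled in Section 2.

**Theorem 1.1** ([8, Theorem 1.2]). *Suppose that for some $p,\delta>0$, as $r\to\infty$,*
$$
\sup_{B_r\times B_r}c=o(r^p)\qquad\text{and}\qquad \max\{\mu(B_r^{\mathsf c}),\nu(B_r^{\mathsf c})\}=o\big(e^{-r^{p+\delta}}\big). \tag{T}
$$
*Let $\alpha(r)=\exp(-r^{p+\delta/2})$ and let $m$ be sufficiently large. Then there are $A>0$ and $\kappa\in(0,1)$ such that for all $n\ge0$,*
$$
d_{\mathcal G^\mu}\big(g_1^*,g_1^{(n)}\big)+d_{\mathcal G^\nu}\big(g_2^*,g_2^{(n)}\big)\le A\kappa^n,\qquad \|\pi^{(n)}-\pi^*\|_{TV}\le A\kappa^n .
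$$

*Proof.* Combine Lemma 2.1(ii), Theorem 4.2 and Corollary 4.3. ∎

Theorem 4.2 gives the total variation bound under the weaker assumption
$$
\int e^{2c/\varepsilon}\,d\mu\otimes\nu<\infty, \tag{M}
$$
and Example 4.4 shows that the factor $2$ is optimal.

The other main result of [8] concerns linear operators. Our proof of Theorem 1.1 does not use it, but it also has a short proof. Here $K:\mathcal X^2\to(0,1]$ may be any measurable function. We write $l(r)=\inf_{B_r\times B_r}K$.

**Theorem 1.2** ([8, Theorem 1.1]). *If $\mu(B_r^{\mathsf c})/l(r)^2\to0$, then there are a cone $\mathcal G^\mu$ and $\kappa\in(0,1)$ such that*
$$
d_{\mathcal G^\mu}(L_\mu g,L_\mu\tilde g)\le\kappa\, d_{\mathcal G^\mu}(g,\tilde g)\qquad\text{for all non-zero } g,\tilde g\in\mathcal G^\mu .
$$

*Proof.* See Corollary 5.2. ∎

Section 2 fixes notation. Section 3 proves the contraction estimate behind Theorem 1.1, and Section 4 applies it to Sinkhorn's algorithm. Section 5 is independent of Sections 3 and 4. It proves Theorem 1.2 and recovers the stepwise contraction statement [8, Theorem 5.5].

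### 1.2 Related literature

The proof of Theorem 1.1 in [8] uses Birkhoff's theorem, tail estimates for dual cones, and growth bounds along the iteration. It also needs a scale of cones to absorb the map $g\mapsto1/g$, and further cones on $\mathcal X^2$ to reach total variation. Sections 3 and 4 use none of these.

Akyildiz, Del Moral and Míguez [1] obtain exponential rates on locally compact spaces under conditions on the densities of the marginals; see also [7]. They establish drift and minorization conditions for the time-dependent Markov kernels generated by the algorithm, whereas we work with the single kernel (1). The results in [5, 6] rest on convexity and smoothness. For polynomial rates and qualitative convergence under weaker integrability, see [10] and [3].

The closest argument is He's recent analysis of matrix scaling [11]. He writes the iteration in terms of the limiting doubly stochastic matrix and applies the arithmetic–harmonic mean inequality. This shows that the potential $\langle v^2\rangle\langle v^{-2}\rangle-1$, where brackets denote averages, contracts at a rate given by the spectral gap of that matrix. The corresponding local rate is in [12]. Our proof shares this scheme, including the use of a second-moment potential that is invariant under scaling and inversion, and we claim no novelty for it.

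The result in [11] is finite-dimensional and takes the gap as an input. Our potential is the norm of a positive part, which lets us prove contraction directly on a general space, without spectral theory. Passing to a function that vanishes on half of the space is familiar from proofs of Cheeger's inequality. The role of square-integrable densities in bounding correlations goes back at least to Rényi [14], and Lemma 4.1 is a variant of standard bounds on potentials [13].

In Section 5, the passage to the adjoint operator and the identity $1/g=\tilde g/(g\tilde g)$ come from [8]. Birkhoff's theorem is replaced there by Doeblin's classical device of subtracting a common part.

## 2 Setting and notation

Relations between functions hold almost everywhere, and $\|\cdot\|_{TV}$ is the $L^1$ norm of the density. The letter $C$ denotes positive finite constants which may change between occurrences. They never depend on $n$, on points of $\mathcal X$, or on test functions.

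### 2.1 Hilbert's metric

Let $\alpha:(0,\infty)\to(0,\infty)$ be non-increasing with limit zero, and let $m>0$ satisfy $\mu(B_m)>0$. Following [8], where these sets are called $\mathcal F^\mu_{\alpha,\alpha}$ and $\mathcal G^\mu_{\alpha,\alpha}$, put
$$
\begin{aligned}
\mathcal F^\mu&=\Big\{f\in L^2(\mu): f\ge0\text{ on }B_m,\ \int_{B_r^{\mathsf c}}f_\pm\,d\mu\le\alpha(r)\int f\,d\mu\ \text{ for all }r\ge m\Big\},\\
\mathcal G^\mu&=\Big\{g\in L^2(\mu):\int fg\,d\mu\ge0\ \text{ for all }f\in\mathcal F^\mu\Big\}.
\end{aligned}
$$
The set $\mathcal G^\mu$ is a closed convex cone. It satisfies $\mathcal G^\mu\cap-\mathcal G^\mu=\{0\}$, because $N\mathbf 1_{B_m}+\mathbf 1_E\in\mathcal F^\mu$ for each bounded Borel set $E$ and all large $N$. Hilbert's metric between non-zero elements is
$$
d_{\mathcal G^\mu}(g,\tilde g)=\inf\big\{-\log(ab):\ a,b>0,\ \ g-a\tilde g\in\mathcal G^\mu,\ \ \tilde g-bg\in\mathcal G^\mu\big\}. \tag{2}
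$$
It is unchanged when either argument is multiplied by a positive number.

If $f\in\mathcal F^\mu$ and $\int f\,d\mu\le0$, then $f$ vanishes outside $B_m$, and hence $f=0$. It therefore suffices to test against *normalized* $f\in\mathcal F^\mu$, meaning $\int f\,d\mu=1$. These satisfy
$$
\Big|\int_{B_m}f\,d\mu-1\Big|\le\alpha(m),\qquad \int_{B_r^{\mathsf c}}|f|\,d\mu\le2\alpha(r)\quad(r\ge m). \tag{3}
$$

### 2.2 The tail assumption

**Lemma 2.1.** *Assume (T), and let $\alpha(r)=\exp(-r^{p+\delta/2})$ and $w(x)=\exp(|x|^p)$.*

*(i) We have $w\in L^4(\mu)\cap L^4(\nu)$. There are finite numbers $\sigma(m)$, tending to $0$ as $m\to\infty$, such that $\int_{B_m^{\mathsf c}}|f|w^4\,d\mu\le\sigma(m)$ for all normalized $f\in\mathcal F^\mu$. The same holds for $\nu$.*

*(ii) We have $l(r)\ge e^{-r^p}$ for large $r$, and $1/K(x,y)\le Cw(x)w(y)$. In particular, (M) holds.*

*Proof.* (i) Let $\eta$ be a measure with $\eta(B_r^{\mathsf c})\le2\alpha(r)$ for $r\ge m$. Summing over the shells $B_{m+j+1}\setminus B_{m+j}$ gives
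$$
\int_{B_m^{\mathsf c}}w^4\,d\eta\le\sigma(m):=2\sum_{j\ge0}\exp\big(4(m+j+1)^p-(m+j)^{p+\delta/2}\big),
$$
and $\sigma(m)\to0$. This applies to $d\eta=|f|\,d\mu$ by (3), and to $\eta=\mu,\nu$ for large $m$ by (T).

(ii) There is $r_0$ such that $c\le\varepsilon r^p$ on $B_r\times B_r$ for all $r\ge r_0$. Taking $r=\max\{r_0,|x|,|y|\}$ gives $c(x,y)/\varepsilon\le r_0^p+|x|^p+|y|^p$. ∎

## 3 An averaged version of Hilbert's metric

This section introduces the quantity that we follow along the iteration. Lemma 3.1 lists its basic properties, and Proposition 3.2 shows that it contracts.

### 3.1 Definition and basic properties

For measurable $v:\mathcal X\to(0,\infty)$, set
$$
F_v(y,y')=\Big(\frac{v(y)}{v(y')}-1\Big)_+,\qquad D_\nu(v)=\|F_v\|_{L^2(\nu\otimes\nu)},
$$
and define $D_\mu$ in the same way. For comparison, the classical Hilbert distance between positive functions $g$ and $\tilde g$ is $\log(1+\|F_{g/\tilde g}\|_\infty)$.

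**Lemma 3.1.** *With all norms taken in $L^2(\nu)$, the following hold.*

*(i) $D_\nu(1/v)=D_\nu(v)$. Moreover, $D_\nu(v)<\infty$ if and only if $v,1/v\in L^2(\nu)$.*

*(ii) If $D_\nu(v)<\infty$ and $\rho,\rho'\in L^2(\nu)$ are probability densities, then*
$$
\frac{\int\rho v\,d\nu}{\int\rho'v\,d\nu}-1\le\iint\rho(y)\rho'(y')F_v(y,y')\,\nu(dy)\nu(dy')\le\|\rho\|\,\|\rho'\|\,D_\nu(v).
$$

*Proof.* (i) Use $F_{1/v}(y,y')=F_v(y',y)$ and $F_v(y,y')\le v(y)/v(y')\le1+F_v(y,y')$.

(ii) Jensen's inequality gives $1/\int\rho'v\,d\nu\le\int(\rho'/v)\,d\nu$. So the quotient is at most the integral of $\rho(y)\rho'(y')\,v(y)/v(y')$. Now use $v(y)/v(y')\le1+F_v(y,y')$, followed by Cauchy–Schwarz. ∎

### 3.2 Contractivity

**Proposition 3.2.** *Let $k>0$ be the density of a coupling of $\mu$ and $\nu$, and suppose that $k^2$ and $1/k$ are $\mu\otimes\nu$-integrable. Put $Pv(x)=\int k(x,y)v(y)\,\nu(dy)$. Then there is $\kappa\in(0,1)$ such that*
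$$
D_\mu(Pv)\le\kappa\,D_\nu(v)\qquad\text{whenever }D_\nu(v)<\infty .
$$

*Proof.* Since $v\in L^2(\nu)$, we have $0<Pv<\infty$. We double the variables, writing
$$
\mathbf x=(x,x'),\quad \mathbf y=(y,y'),\quad \boldsymbol\mu=\mu\otimes\mu,\quad \boldsymbol\nu=\nu\otimes\nu,\quad \mathbf k(\mathbf x,\mathbf y)=k(x,y)k(x',y').
$$
Then $\mathbf k$ is the density of a coupling of $\boldsymbol\mu$ and $\boldsymbol\nu$. Define
$$
s(\mathbf x)=\int\mathbf k^2\,d\boldsymbol\nu,\qquad t(\mathbf x)=\Big(4\int\mathbf k^{-1}\,d\boldsymbol\nu\Big)^{-1}.
$$
By assumption, $s\in L^1(\boldsymbol\mu)$ and $t>0$. Hence there is $\tau>0$, independent of $v$, with $\int_{\{t<\tau\}}s\,d\boldsymbol\mu\le\frac12$.

Let $F=F_v$ and $G=F_{Pv}$. Lemma 3.1(ii) with $\rho=k(x,\cdot)$ and $\rho'=k(x',\cdot)$ gives
$$
G\le\int\mathbf kF\,d\boldsymbol\nu .
$$
The set $Z=\{F=0\}$ contains at least one of $(y,y')$ and $(y',y)$ for every pair, so $\boldsymbol\nu(Z)\ge\frac12$. By Cauchy–Schwarz, $\frac14\le\int_Z\mathbf k\,d\boldsymbol\nu\int\mathbf k^{-1}d\boldsymbol\nu$, that is, $\int_{Z^{\mathsf c}}\mathbf k\,d\boldsymbol\nu\le1-t$. Applying Cauchy–Schwarz to the bound on $G$ in two ways, we obtain
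$$
G^2\le(1-t)\int\mathbf kF^2\,d\boldsymbol\nu\qquad\text{and}\qquad G^2\le s\,D_\nu(v)^2 .
$$
Since $(1+t)(1-t)\le1$, it follows that
$$
(1+\tau)G^2\le(1+t)G^2+\tau\mathbf 1_{\{t<\tau\}}G^2\le\int\mathbf kF^2\,d\boldsymbol\nu+\tau\mathbf 1_{\{t<\tau\}}\,s\,D_\nu(v)^2 .
$$
Integrating against $\boldsymbol\mu$ yields $(1+\tau)\,D_\mu(Pv)^2\le(1+\tau/2)\,D_\nu(v)^2$. ∎

## 4 Sinkhorn's algorithm

Lemma 4.1 shows that Proposition 3.2 applies to the optimal density (1). Theorem 4.2 deduces convergence pointwise and in total variation, and Corollary 4.3 passes to Hilbert's metric.

**Lemma 4.1.** *Under (M),*
$$
C^{-1}\le g_1^*(x)\le C\int\frac{\nu(dy)}{K(x,y)},\qquad C^{-1}\le g_2^*(y)\le C\int\frac{\mu(dx)}{K(x,y)} .
$$
*Consequently $g_1^*\in L^2(\mu)$ and $g_2^*\in L^2(\nu)$, and both $k^2$ and $1/k$ are integrable.*

*Proof.* By Cauchy–Schwarz and $L_\nu g_2^*=1/g_1^*$,
$$
0<\Big(\int\sqrt{g_2^*}\,d\nu\Big)^2\le\frac1{g_1^*(x)}\int\frac{\nu(dy)}{K(x,y)} .
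$$
This is the upper bound for $g_1^*$, and the one for $g_2^*$ is symmetric. Since (M) says that $1/K\in L^2(\mu\otimes\nu)$, both potentials are square-integrable. Then $K\le1$ gives $1/g_1^*\le\int g_2^*\,d\nu<\infty$, and likewise for $1/g_2^*$. Finally, $C^{-1}K(x,y)\le k(x,y)\le g_1^*(x)g_2^*(y)$. ∎

**Theorem 4.2.** *Assume (M), and let $u_n=g_1^{(n)}/g_1^*$ and $v_n=g_2^{(n)}/g_2^*$. There are $\kappa\in(0,1)$ and numbers $\lambda_n>0$ such that for all $n\ge0$,*
$$
\max\Big\{\lambda_nu_n,\frac1{\lambda_nu_n}\Big\}\le1+C\kappa^ng_1^* . \tag{4}
$$
*The same holds for $v_n$ and $g_2^*$, with other numbers $\lambda_n$. Moreover, $\|\pi^{(n)}-\pi^*\|_{TV}\le C\kappa^n$.*

*Proof.* For $n=0$, take $\lambda_0=1$ and use Lemma 4.1. For $n\ge1$, let $P$ be the operator of Proposition 3.2 for the density (1), and let $Qu(y)=\int k(x,y)u(x)\,\mu(dx)$. By (1), the algorithm reads
$$
u_n=1/Pv_{n-1},\qquad v_n=1/Qu_n .
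$$
Lemma 4.1 gives $D_\nu(v_0)<\infty$ and allows us to apply Proposition 3.2 to both $P$ and $Q$, with a common $\kappa$. Inversion does not change $D_\mu$ or $D_\nu$, so by induction
$$
D_\mu(u_n)\le\kappa^{2n-1}D_\nu(v_0),\qquad D_\nu(v_n)\le\kappa^{2n}D_\nu(v_0).
$$

Put $\lambda_n=\int v_{n-1}\,d\nu$, so that
$$
\lambda_nu_n(x)=\frac{\int v_{n-1}\,d\nu}{\int k(x,\cdot)\,v_{n-1}\,d\nu}.
$$
Apply Lemma 3.1(ii) to the densities $1$ and $k(x,\cdot)$, in both orders. Since $\|k(x,\cdot)\|_{L^2(\nu)}\le Cg_1^*(x)$, this gives (4). The argument for $v_n=1/Qu_n$ is the same.

Finally, write $u=\lambda_nu_n$. Then $d\pi^{(n)}/d\pi^*=u(x)/Qu(y)$, and therefore
$$
\begin{aligned}
\|\pi^{(n)}-\pi^*\|_{TV}&\le\int u(x)\Big|\frac1{Qu(y)}-1\Big|\,d\pi^*+\int|u(x)-1|\,d\pi^*\\
&=\int|Q(1-u)|\,d\nu+\int|u-1|\,d\mu\ \le\ 2\int|u-1|\,d\mu .
\end{aligned}
$$
By (4), $|u-1|\le\max\{u,1/u\}-1\le C\kappa^ng_1^*$, and $g_1^*$ is integrable. ∎

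**Corollary 4.3.** *Assume (T), and let $\alpha(r)=\exp(-r^{p+\delta/2})$. For each sufficiently large $m$ and all $n\ge0$, the functions $g_1^*$ and $g_1^{(n)}$ belong to $\mathcal G^\mu$, and $d_{\mathcal G^\mu}(g_1^*,g_1^{(n)})\le C\kappa^n$. The same holds for $g_2^*$ and $g_2^{(n)}$ in $\mathcal G^\nu$.*

*Proof.* Lemmas 2.1 and 4.1 give $C^{-1}\le g_1^*\le Cw$. By (4), the function $g=\lambda_ng_1^{(n)}$ satisfies
$$
|g-g_1^*|\le C\kappa^nw^2,\qquad 1/g\le1/g_1^*+C\kappa^n\le C .
$$
Hence there is $C_0$, independent of $n$ and $m$, such that $C_0^{-1}\le h\le C_0w^2$ for both $h=g$ and $h=g_1^*$. In particular, $h\in L^2(\mu)$.

Take $m$ so large that $\sigma(m)\le1/(2C_0^2)$, and let $f\in\mathcal F^\mu$ be normalized. Since $\int f_+\,d\mu\ge1$ and $f_-$ vanishes on $B_m$,
$$
\int fh\,d\mu\ge C_0^{-1}-C_0\,\sigma(m)\ge\frac1{2C_0}.
$$
Thus $g,g_1^*\in\mathcal G^\mu$. By (3) and Lemma 2.1(i),
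$$
\Big|\int fg\,d\mu-\int fg_1^*\,d\mu\Big|\le C\kappa^n\int|f|w^2\,d\mu\le C\kappa^n\big(2e^{2m^p}+\sigma(m)\big).
$$
So each of the two integrals on the left is at most $1+C\kappa^n$ times the other, where $C$ now depends on $m$. By (2), $d_{\mathcal G^\mu}(g_1^*,g)\le2\log(1+C\kappa^n)\le2C\kappa^n$. The second potential is treated identically. ∎

This completes the proof of Theorem 1.1. The following example is a complement to it.

**Example 4.4** (the factor $2$ in (M) is optimal). Let $\mathcal X=\{1,2,\dots\}$ and $\mu(\{j\})=\nu(\{j\})=2^{-j}$. Put $k(i,j)=(ij)^{-2}$ for $i\ne j$, and choose $k(j,j)\in[1,2^j]$ so that $k$ is the density of a coupling. Define $c\ge0$ by
$$
e^{-c(i,j)/\varepsilon}=2^{-(i+j)/2}k(i,j).
$$
Since $k(i,j)\ge(ij)^{-2}$, the function $e^{\theta c/\varepsilon}$ is integrable for every $\theta<2$. Also, (1) holds with $g_1^*(j)=g_2^*(j)=2^{j/2}$.

Here $P=Q$, and Jensen's inequality gives $v_{n+1}\le P^2v_n$ and $1/v_{n+1}\le P^2(1/v_n)$. For $0\le v\le1$ we have $Pv\le1$ and $Pv(j)\le v(j)+j^{-2}$. Hence
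$$
v_n(j)\le2^{-j/2}+2nj^{-2},\qquad \frac1{2v_n(1)}\le\int\frac{d\nu}{v_n}\le\int\frac{d\nu}{v_0}<3 .
$$
For $n\ge1$ and $j=\lceil10\sqrt n\rceil$, this gives $v_n(j)\le\frac1{18}\le\frac13v_n(1)$. So $d\pi^{(n)}/d\pi^*$ differs from $1$ by at least $\frac12$ at one of the points $(1,1)$ and $(1,j)$. Therefore $\|\pi^{(n)}-\pi^*\|_{TV}\ge j^{-2}2^{-j-2}$, which rules out an exponential rate in $n$.

## 5 Contractivity of kernel integral operators

We now turn to contraction in the metric (2) itself. Proposition 5.1 compares integrals of $L_\mu g$ and $L_\mu\tilde g$ against a large class of test functions. Corollary 5.2 applies it to linear operators, and Corollary 5.3 to the steps of Sinkhorn's algorithm.

**Proposition 5.1.** *Let $0<\ell\le l(m)$ and $\kappa=1-\ell/8$. Suppose that*
$$
\alpha(m)\le\tfrac12,\qquad \mu(B_r^{\mathsf c})\le\ell\,\alpha(r)/100\quad\text{for all }r\ge m. \tag{5}
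$$

*(i) Every $g\in\mathcal G^\mu$ satisfies $\int|g|\,d\mu\le2\int g\,d\mu\le4\int_{B_m}g\,d\mu$.*

*(ii) Let $g,\tilde g\in\mathcal G^\mu$ have integral one, and let $f\in L^1(\nu)\setminus\{0\}$ satisfy*
$$
f\ge0\text{ on }B_m,\qquad \int_{B_m^{\mathsf c}}|f|\,d\nu\le\frac\ell2\int_{B_m}f\,d\nu. \tag{6}
$$
*Then $\int fL_\mu g\,d\nu>0$. If $a>0$ and $g-a\tilde g\in\mathcal G^\mu$, then $\int fL_\mu g\,d\nu\ge a^\kappa\int fL_\mu\tilde g\,d\nu$.*

*Proof.* Every measurable $\varphi$ with $|\varphi|\le4$ on $\mathcal X$ and $\varphi\ge\ell/4$ on $B_m$ belongs to $\mathcal F^\mu$. Indeed, (5) gives, for $r\ge m$,
$$
\int\varphi\,d\mu\ge\frac\ell4-5\mu(B_m^{\mathsf c})\ge\frac\ell5,\qquad \int_{B_r^{\mathsf c}}|\varphi|\,d\mu\le\frac{\ell}{25}\,\alpha(r).
$$
The choices $\varphi=2-\operatorname{sgn}g$ and $\varphi=2\cdot\mathbf 1_{B_m}-1$ prove (i).

For (ii), scale $f$ so that $\int_{B_m}f\,d\nu=1$. By (6), $|L_\nu f|\le\frac32$ on $\mathcal X$ and $L_\nu f\ge\ell/2$ on $B_m$. We may thus take $\varphi=L_\nu f-\ell/4$ and $\varphi=2-L_\nu f$. With Fubini's theorem, this gives
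$$
\frac\ell4\int h\,d\mu\le\int fL_\mu h\,d\nu\le2\int h\,d\mu\qquad\text{for all }h\in\mathcal G^\mu .
$$
The positivity claim follows. If $g-a\tilde g\in\mathcal G^\mu$, then $a\le1$ by (i), and
$$
\int fL_\mu(g-a\tilde g)\,d\nu\ge\frac\ell4(1-a)\ge(1-\kappa)(1-a)\int fL_\mu\tilde g\,d\nu .
$$
It remains to note that $a+(1-\kappa)(1-a)=\kappa a+1-\kappa\ge a^\kappa$. ∎

**Corollary 5.2.** *Assume $\mu(B_r^{\mathsf c})/l(r)^2\to0$. Let $\alpha(r)=\mu(B_r^{\mathsf c})^{1/2}$ if $\mu$ has unbounded support, and $\alpha(r)=l(r)/(1+r)$ otherwise. For all large $m$, the operator $L_\mu$ maps $\mathcal G^\mu\setminus\{0\}$ into itself and contracts $d_{\mathcal G^\mu}$ by the factor $1-l(m)/8$.*

*Proof.* Take $\nu=\mu$ and $\ell=l(m)$. Both $\alpha(r)$ and $\mu(B_r^{\mathsf c})/\alpha(r)$ are $o(l(r))$, and $l$ is non-increasing. So for large $m$, condition (5) holds and $\alpha(m)\le\ell/8$. By (3), every normalized $f\in\mathcal F^\mu$ then satisfies (6).

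By Proposition 5.1(i), we may scale non-zero $g,\tilde g\in\mathcal G^\mu$ to have integral one. Part (ii) shows that $L_\mu g\in\mathcal G^\mu\setminus\{0\}$, and that $g-a\tilde g\in\mathcal G^\mu$ implies $L_\mu g-a^\kappa L_\mu\tilde g\in\mathcal G^\mu$. Exchange $g$ and $\tilde g$, and use (2). ∎

**Corollary 5.3** ([8, Theorem 5.5]). *Assume (T), and let $\alpha(r)=\exp(-r^{p+\delta/2})$. For all large $m$, the map $g\mapsto1/L_\mu g$ sends non-negative elements of $\mathcal G^\mu\setminus\{0\}$ to positive elements of $\mathcal G^\nu$. For any two such elements,*
$$
d_{\mathcal G^\nu}(1/L_\mu g,\,1/L_\mu\tilde g)\le\big(1-e^{-m^p}/8\big)\,d_{\mathcal G^\mu}(g,\tilde g).
$$
*The same holds with $\mu$ and $\nu$ exchanged, so each step of Sinkhorn's algorithm is a strict contraction.*

*Proof.* Put $\ell=e^{-m^p}$. For large $m$, condition (5) holds, $\sigma(m)\le\frac1{16}$, and $l(r)\ge e^{-r^p}$ for $r\ge m$. Scale $g$ and $\tilde g$ to have integral one. Proposition 5.1(i) gives $\int_{B_m}g\,d\mu\ge\frac12$, so
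$$
1\le1/L_\mu g\le2\max\{w,1/\ell\}\in L^2(\nu),
$$
and likewise for $\tilde g$.

Let $h=1/(L_\mu g\,L_\mu\tilde g)$, and let $f\in\mathcal F^\nu$ be normalized. On $B_m$, the function $h$ is bounded and at least $1$. Outside $B_m$, we have $h\le4w^2\le4\ell w^4$. Hence
$$
\int_{B_m}fh\,d\nu\ge\frac12,\qquad\int_{B_m^{\mathsf c}}|f|h\,d\nu\le4\ell\,\sigma(m)\le\frac\ell4,
$$
so $fh$ satisfies (6). Apply Proposition 5.1(ii) to $fh$, noting that $hL_\mu g=1/L_\mu\tilde g$ and $hL_\mu\tilde g=1/L_\mu g$. It shows that both functions lie in $\mathcal G^\nu$, and that $g-a\tilde g\in\mathcal G^\mu$ implies $1/L_\mu\tilde g-a^\kappa/L_\mu g\in\mathcal G^\nu$. Exchange $g$ and $\tilde g$, and use (2). ∎
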